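# An Output-Quasi-Polynomial Algorithm for Hilbert Bases of Full-Dimensional Cones With Few Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be an integer matrix with a fixed number $m$ of rows such that the cone $\{z\ge 0: Cz\le 0\}$ is full-dimensional. We show that its Hilbert basis can be computed in time $2^{O(\log^{m+5}(N+2))}L^{O(1)}$, where $N$ is the number of basis elements and $L$ is the binary encoding length of $C$. Neither the dimension nor the size of the coefficients is restricted. The proof shows that a small Hilbert basis forces certain sets of columns into few residue classes. For $m$ homogeneous equations the exponent acquires one more factor, essentially the number of columns needed to generate the column lattice. We also obtain an output-quasi-polynomial algorithm for a single inequality with any non-negative right-hand side. No such algorithm exists for two inequalities with arbitrary non-negative right-hand sides, unless NP can be solved in quasi-polynomial time.

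## 1. Introduction

Gordan [Gor73] proved in 1873 that the non-negative integer solutions to a homogeneous linear system are generated by finitely many irreducible ones. Methods for computing this set, the Hilbert basis, go back at least to Elliott [Ell03]. They include search procedures from automated deduction [Hue78, CF89, CD94], as well as completion and triangulation procedures [Pot96, Hem02, BI10].

The Integral Basis Method of Haus, Köppe, and Weismantel [HKW03] makes this computation the inner step of an integer programming algorithm. It selects a relaxation consisting of one or a few tableau rows and replaces a column by irreducible solutions to that relaxation. Its authors identify two costs of such a step: the number of new columns and the time needed to find them. They restrict their strong single-row substitution to rows with small coefficients, for which they use precomputed tables.

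The number $N$ of irreducible solutions can be exponential in the input length $L$. The question is therefore whether a short list can always be found quickly. Existing methods may pass through intermediate sets much larger than their output [BI10]. Moreover, recognizing a single irreducible solution is coNP-complete [Seb90, DHJ02], already for one inequality. Indeed, for positive $a_i$ and $0<b<\sum a_i$, the all-ones vector is a reducible solution to
$$a^\top x\le b\,y_1+\Big(\sum a_i-b\Big)y_2$$
exactly when some subset of the $a_i$ has sum $b$.

We prove that, for a fixed number $m$ of homogeneous inequalities defining a full-dimensional cone, all irreducible solutions can nevertheless be listed in time
$$2^{O(\log^{m+5}(N+2))}\,L^{O(1)}.$$

In section 2 we pass to equations and introduce a parameter $r$, which is at most $2m$ for these cones. Section 3 contains an exchange argument that produces exponentially many irreducible solutions from coefficients with similar fractional parts. In section 4 we apply it along a chain of faces. For every independent set $B$ of columns, the columns that complete $B$ to an extreme ray turn out to occupy only $O(r\log^{m+4}(N+2))$ residue classes modulo the lattice of $B$. Section 5 deduces that an irreducible solution either has small support or is a sum of at most $m+1$ earlier ones and an explicit correction vector. This gives the algorithm. Section 6 treats one inequality with an arbitrary non-negative right-hand side.

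We do not obtain a bound polynomial in $N$. For equations the factor $r$ remains in the exponent, so arbitrary equations with binary coefficients are not settled here. Our bounds refer to the number of all irreducible solutions to the relaxation, and we do not treat additional upper-bound constraints.

We know of no earlier output-sensitive bound of this kind in variable dimension, even for one inequality. Fixed dimension is treated by Henk and Weismantel [HW96] and by Barvinok and Woods [BW03]. Durand, Hermann, and Juban [DHJ02] test a single vector in pseudo-polynomial time when the number of equations is fixed. Minimal solutions to *monotone* systems can be listed in output-quasi-polynomial time by dualization [FK96, BEG+02], but our solution sets are not monotone.

Two older ideas are close to steps of our proof. Stanley observed that partitions give many irreducible solutions to a congruence (see [HW06]). Pigeonhole exchanges on solutions of large support appear in the work of Gomory [Gom69] and of Eisenbrand and Shmonin [ES06].

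## 2. From Inequalities to Spanning Sets of Columns

We consider sets
$$S=\{z\in\mathbf Z^n_+: Cz\le f\},\qquad C\in\mathbf Z^{m\times n},\quad f\in\mathbf Z^m_+. \tag{2.1}$$
A non-zero member of $S$ is *irreducible* if it is not a sum of two or more non-zero members of $S$. The irreducible solutions form a finite set $\mathscr H(S)$, and every member of $S$ is a sum of them [HKW03, Theorem 4.1].

**Problem 2.1 (The Listing Problem).** Given $C$ and $f$ in binary, compute $\mathscr H(S)$.

Throughout, $L$ is the input length, $N=|\mathscr H(S)|$, and
$$\ell=\log_2(N+2).$$
Constants in $O(\cdot)$ may depend on $m$. Unit vectors are denoted by $e^j$.

Every irreducible solution, extended by a last coordinate $0$ or $1$, belongs to the Hilbert basis of $\{(z,t)\ge0: Cz\le tf\}$. Its encoding length is therefore polynomial in $L$; see [Sch86, Chapters 16 and 17].

For $f=0$, slack variables identify $S$ with a monoid
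$$M(A)=\{x\in\mathbf Z^n_+: Ax=0\},\qquad A=(a_1,\dots,a_n)\in\mathbf Z^{m\times n},$$
where $n$ now includes the slacks. We shall work with general $A$. A zero column contributes only its unit vector to the Hilbert basis. Variables that vanish on all solutions can be found by linear programming. After deleting both kinds of columns, either nothing remains or $A$ is *reduced*: it has no zero column and admits a strictly positive solution.

An extreme ray of $\{x\ge0:Ax=0\}$ has at most $m+1$ non-zero coordinates, and its primitive vector is irreducible. For reduced $A$, every variable occurs in an extreme ray. Hence
$$n\le (m+1)N. \tag{2.2}$$

For an index set $Y$, let $\Lambda(Y)$ be the lattice generated by the columns $a_i$, $i\in Y$.

**Definition 2.2.** *Let $A$ be reduced. A set $Y$ is* spanning *if it is the support of a solution and $\Lambda(Y)=A\mathbf Z^n$. The least size of a spanning set is denoted by $r(A)$.*

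Since there is no zero column, $r(A)\ge2$.

**Proposition 2.3.** *Let $A$ be reduced.*

(a) *If $q$ columns generate $A\mathbf Z^n$, then $r(A)\le q+m$.*

(b) *If all entries have absolute value at most $\Delta$, then $r(A)\le 2m+m\log_2(m\Delta)$.*

*Proof.* (a) The cone generated by the columns is a linear space. By Carathéodory's theorem, the negative of the sum of the $q$ given columns is a non-negative rational combination of at most $m$ columns. Clearing denominators gives a solution with spanning support.

(b) A maximal independent set of columns generates a sublattice of $A\mathbf Z^n$ of index at most $(m\Delta)^m$. Adding a column outside the current sublattice at least halves the index. Now apply (a). □

## 3. Counting Irreducible Solutions by Exchanges

The counting argument is needed both for congruences and for inequalities. We first state it for a rounding function.

Fix positive integers $k$ and $K$, a real number $\eta\ge0$, a finite set $J$, and $\theta\in\mathbf R^J$. Put
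$$E=\{x\in\mathbf Z^J_+\setminus\{0\}: k \text{ divides } \|x\|_1\},\qquad \varphi(x)=\lceil\theta^\top x-\eta\rceil .$$

**Definition 3.1.** (a) *A vector $x\in E$ is* tight *if $\varphi(x)<\sum_q\varphi(x^q)$ for every decomposition $x=\sum_q x^q$ into two or more members of $E$.*

(b) *An index $j$ is* neutral *if $\varphi(le^j)\le l\theta_j$ for some positive multiple $l\le K$ of $k$.*

**Lemma 3.2.** *Suppose that fewer than $2^K$ tight vectors have at most $K+1$ non-zero entries. Then at most $2K^3$ indices are not neutral.*

*Proof.* If $k>K$, every vector of norm $k$ is tight. Any $K+1$ indices support at least $2^K$ such vectors, so $|J|\le K$. From now on let $k\le K$.

Changing $\theta$ by an integer vector affects neither tightness nor neutrality, so assume $0\le\theta_j<1$. Define the *type* of $j$ to be
$$\big(\lceil l\theta_j-\eta\rceil\big)_{l=1,\dots,K}.$$
As $\theta_j$ runs through $[0,1)$, the $l$-th entry is non-decreasing and increases by at most $l$. Thus there are at most $1+K(K+1)/2\le2K^2$ types. It suffices to show that no type contains $K+1$ non-neutral indices.

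Suppose that $0,1,\dots,K$ are such indices. Let their type be $(g_1,\dots,g_K)$, and let $\theta_0$ be the largest of their coefficients. We consider only vectors supported on these indices. If $\|x\|_1=l\le K$, then $\theta^\top x$ lies between two of the numbers $l\theta_j$, and so $\varphi(x)=g_l$.

For a positive multiple $t$ of $k$, define
$$\Phi(t)=\min\Big\{\sum_q g_{l_q}: \sum_q l_q=t,\ \ k\mid l_q,\ \ 1\le l_q\le K\Big\}.$$
This function is subadditive. Call $x\in E$ *cheap* if $\varphi(x)<\Phi(\|x\|_1)$. No vector of norm at most $K$ is cheap.

Since $0$ is not neutral, there is an $\varepsilon>0$ with $g_l\ge(\theta_0+\varepsilon)l$ for all positive multiples $l\le K$ of $k$. Hence $\Phi(t)\ge(\theta_0+\varepsilon)t$. On the other hand, $\varphi(x)<\theta_0\|x\|_1+1$. All members of $E$ of sufficiently large norm are therefore cheap.

Let $I\subseteq\{1,\dots,K\}$. Consider the cheap vectors supported on $I\cup\{0\}$ with $x_j\le1$ for $j\in I$. Choose one of least norm and, subject to this, with least $x_0$. We have $x_0>0$ because $\|x\|_1>K$. If $x_j=0$ for some $j\in I$, then $x-e^0+e^j$ is cheap as well, contrary to our choice. Therefore
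$$x=x_0e^0+\sum_{j\in I}e^j .$$

In a decomposition of $x$ into two or more members $x^q$ of $E$, no summand is cheap. It follows that
$$\sum_q\varphi(x^q)\ge\sum_q\Phi(\|x^q\|_1)\ge\Phi(\|x\|_1)>\varphi(x).$$
Thus $x$ is tight. The $2^K$ sets $I$ give different tight vectors with at most $K+1$ non-zero entries, a contradiction. □

**Lemma 3.3.** *Let $c$ and $u_j$, $j\in J$, be elements of finite order in an abelian group $G$, with all $u_j$ in one coset of $\langle c\rangle$. Suppose that the monoid*
$$\Big\{(x,\tau)\in\mathbf Z_+^J\times\mathbf Z_+:\ \sum_j x_ju_j+\tau c=0\Big\}$$
*has fewer than $2^K$ irreducible elements. Then $u_j$ has order at most $K$ for all but at most $2K^3$ indices $j$.*

*Proof.* Let $\nu$ be the order of $c$, and let $k$ be the order of the common coset in $G/\langle c\rangle$. Since $\mathbf R/\mathbf Z$ is divisible, there is a homomorphism $\chi:G\to\mathbf R/\mathbf Z$ with $\chi(c)=1/\nu$. It is injective on $\langle c\rangle$. Choose real representatives $\theta_j$ of $\chi(u_j)$, and put $\eta=0$.

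A non-zero $x$ extends to a solution exactly when $x\in E$. The least possible last coordinate is then
$$\tau(x)=\nu\big(\varphi(x)-\theta^\top x\big).$$

If $x$ is tight, then $(x,\tau(x))$ is irreducible. To see this, take a decomposition into two non-zero solutions. Their first parts $x',x''$ are both non-zero, by minimality of $\tau(x)$. Hence $\tau(x)\ge\tau(x')+\tau(x'')$, which means $\varphi(x)\ge\varphi(x')+\varphi(x'')$.

By Lemma 3.2, all but at most $2K^3$ indices are neutral. For a neutral index $j$ there is a positive $l\le K$ with $lu_j\in\langle c\rangle$ and $\chi(lu_j)=0$. Thus $lu_j=0$. □

## 4. Residue Classes of Columns

In this section $A$ is reduced and $N=|\mathscr H(M(A))|$.

**Definition 4.1.** *Let $B$ be a non-empty set of indices of linearly independent columns. Let $U(B)$ consist of the indices $j$ for which*
$$-a_j=\sum_{b\in B}\theta_{jb}a_b\qquad\text{with all }\theta_{jb}>0 .$$
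*For such $j$ put $\rho^{B,j}=e^j+\sum_{b\in B}\theta_{jb}e^b$. Let $\kappa(A)$ be the maximum, over all $B$, of the number of classes modulo $\Lambda(B)$ represented by the columns in $U(B)$.*

The sets $B$ and $U(B)$ are disjoint, and the vectors $\rho^{B,j}$ generate the extreme rays of the solution cone. For fixed $m$, the number $\kappa(A)\ge1$ is computable in polynomial time.

**Theorem 4.2.** *Let $A$ be reduced, let $r=r(A)$, and let $K$ be a positive integer with $N<2^K$. Then*
$$\kappa(A)\le 5rK^{m+4}.$$

*Proof.* Fix $B$ with $U(B)\neq\emptyset$, an index $j_0\in U(B)$, and a spanning set $Y$ of size $r$. Both $B\cup\{j_0\}$ and its union with $Y$ are supports of solutions. Choose a maximal chain of supports of solutions
$$B\cup\{j_0\}=Y_1\subsetneq\dots\subsetneq Y_p=B\cup\{j_0\}\cup Y .$$
Then $p\le r+1$. Put $Y_0=B$, $\Lambda_i=\Lambda(Y_i)$, and $U=U(B)\setminus Y_p$. We have $\Lambda_p=A\mathbf Z^n$. The columns in $U$ lie in the linear span of the columns in $B$, so they have finite order modulo every $\Lambda_i$.

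We first associate a congruence with each step of the chain, and then apply Lemma 3.3 to these congruences.

(a) We claim that for $1\le i\le p$ there is a vector $c_i\in\Lambda_i$ with two properties. It generates the torsion subgroup of $\Lambda_i/\Lambda_{i-1}$, and for every $J\subseteq U$ the monoid
$$M_{i,J}=\Big\{(x,\tau)\in\mathbf Z_+^J\times\mathbf Z_+:\ \sum_{j\in J}x_ja_j+\tau c_i\in\Lambda_{i-1}\Big\}$$
has at most $N$ irreducible elements.

The solutions in $M(A)$ supported on $Y_i\cup J$ form a monoid with at most $N$ generators. For the second property it is therefore enough to map this monoid homomorphically onto $M_{i,J}$.

For $i=1$, take $c_1=a_{j_0}$ and forget the coordinates in $B$. Given $(x,\tau)\in M_{1,J}$, the vector
$$\sum_{j\in J}x_j\rho^{B,j}+\tau\rho^{B,j_0}$$
is a non-negative real solution. It is integral because the columns in $B$ form a basis of $\Lambda_0$. This proves surjectivity.

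For $i\ge2$, let $Z=Y_i\setminus Y_{i-1}$ and consider the rational subspace
$$W=\{w\in\mathbf R^Z: A_Zw\in\operatorname{span}\Lambda_{i-1}\}.$$
It contains a strictly positive vector because $Y_i$ is the support of a solution.

Suppose that $\dim W\ge2$. Then $W$ contains a non-zero rational vector $w\ge0$ with a zero entry. Extend $w$ to a rational kernel vector of $A$ supported on $Y_i$, and add a large multiple of a solution with support $Y_{i-1}$. After clearing denominators we have a solution with support strictly between $Y_{i-1}$ and $Y_i$. This contradicts maximality of the chain.

Hence $W\cap\mathbf Z^Z=\mathbf Zw^0$ for some $w^0>0$. The vector $c_i=A_Zw^0$ then generates the torsion subgroup of $\Lambda_i/\Lambda_{i-1}$.

The $Z$-part of a solution supported on $Y_i\cup J$ lies in $W$, so it equals $\tau w^0$ with $\tau\in\mathbf Z_+$. Map the solution to $(x,\tau)$, where $x$ is its $J$-part. Conversely, every member of $M_{i,J}$ lifts to an integer kernel vector supported on $Y_i\cup J$ whose negative entries all lie in $Y_{i-1}$. Adding a large multiple of a solution with support $Y_{i-1}$ makes the lift non-negative. This proves the claim.

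(b) Let $U_i$ consist of those $j\in U$ for which $a_j$ has order at most $K$ modulo $\Lambda_i$. Then
$$U_0\subseteq U_1\subseteq\dots\subseteq U_p=U.$$
The group $A\mathbf Z^n/\Lambda_i$ is generated by $m$ elements. It therefore has at most $\sum_{l\le K}l^m\le K^{m+1}$ elements of order at most $K$. Thus $U_i$ splits into at most $K^{m+1}$ classes modulo $\Lambda_i$.

Let $i\ge1$, and let $J$ be one such class. The difference of two columns in $J$ belongs to $\Lambda_i$ and has finite order modulo $\Lambda_{i-1}$. Hence these columns lie in one coset of $\langle c_i\rangle$ in $A\mathbf Z^n/\Lambda_{i-1}$. By (a) and Lemma 3.3, at most $2K^3$ indices of $J$ lie outside $U_{i-1}$. Consequently,
$$|U_i\setminus U_{i-1}|\le2K^{m+4}.$$

At most $r+1$ indices of $U(B)$ belong to $Y_p$. The number of classes of $U(B)$ modulo $\Lambda_0$ is therefore at most
$$K^{m+1}+(r+1)(2K^{m+4}+1)\le(3r+4)K^{m+4}\le5rK^{m+4}. \qquad\square$$

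**Example 4.3.** The parameter $r$ cannot be omitted from Theorem 4.2. Let $p_1,\dots,p_q$ be distinct primes with product $D$, and consider
$$\sum_{j=1}^q (D/p_j)\,x_j-Dy=0 .$$
Every solution has $p_j\mid x_j$ for all $j$, so there are exactly $q$ irreducible solutions. Yet the positive coefficients represent $q$ different classes modulo $D$.

## 5. The Listing Algorithm

The algorithm has two phases. Solutions of small support are found by integer programming in few variables. The others are assembled from solutions already found.

### 5.1. Solutions of Small Support

We use Kannan's theorem [Kan87] that an integer program with $d$ variables can be solved in time $d^{O(d)}$ times a polynomial in its encoding length.

**Lemma 5.1.** *Let $S$ be given by (2.1), with $f=0$ or $m=1$. For $s\ge1$, its irreducible solutions with at most $s$ non-zero entries can be computed in time*
$$\big(n(N+2)\big)^{O(s+m)}L^{O(1)}.$$

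*Proof.* Every reducible non-zero $z\in S$ has an irreducible $h\ne z$ with $z-h\in S$. For $f=0$, any summand in a decomposition into irreducible solutions will do. For $m=1$, choose a summand with $Ch\ge0$ if there is one, and any summand otherwise.

We treat each set of $d=\min(s,n)$ variables separately, setting the other variables to zero. Let $H$ be the set of irreducible solutions found so far on these variables. Call $z\in S\setminus\{0\}$ *new* if $z-h\notin S$ for all $h\in H$.

Every irreducible solution outside $H$ is new, and no member of $H$ is new. A new vector of least $\ell_1$-norm is irreducible. Otherwise the vector $h$ from the first paragraph would lie outside $H$ and would be a shorter new vector.

It remains to find a shortest new vector. Put $\bar z=(z,f-Cz)$ and $\hat h=(h,-Ch)$. Then $z-h\in S$ if and only if $\bar z\ge\hat h$. Enumerate the vectors $u$ with
$$u_i\in\{\hat h_i-1:h\in H\}\cup\{\infty\}\qquad(1\le i\le d+m)$$
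for which no $h\in H$ satisfies $\hat h\le u$. A non-zero $z\in S$ is new exactly when $\bar z\le u$ for one of these vectors. For the forward implication, round each coordinate of $\bar z$ up to the nearest permitted value.

For each of these at most $(N+1)^{d+m}$ vectors, minimize $\mathbf 1^\top z$ subject to $z\in S$, $\mathbf 1^\top z\ge1$, and $\bar z\le u$. This finds a shortest new vector or proves that $H$ is complete. At most $N+1$ rounds are needed for each of at most $n^d$ sets of variables. □

The lemma applies to $M(A)$ after writing each equation as two inequalities.

### 5.2. Solutions of Large Support

For reduced $A$, define
$$s(A)=(2m+2)^{5m}\kappa(A).$$
Let $\mathscr D(A)$ be the set of those vectors $\rho^{B,u}-\rho^{B,v}$, with $u\ne v$ in $U(B)$, that are integral. It has at most $n^{m+2}$ members, all in the kernel of $A$.

**Lemma 5.2.** *Let $A$ be reduced, and let $z\in\mathscr H(M(A))$ have more than $s(A)$ non-zero entries. Then*
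$$z=\delta+h^1+\dots+h^p,\qquad \delta\in\mathscr D(A),\quad 1\le p\le m+1,$$
*where each $h^i$ is irreducible and lexicographically smaller than $z$.*

*Proof.* Part (a) finds a vector $\delta\in\mathscr D(A)$ with $-z\le\delta\le z$. Part (b) decomposes $z-\delta$.

(a) Let $\sigma=|\operatorname{supp}z|$. For $y\ge0$ supported on $\operatorname{supp}z$, put $\omega(y)=\sum_{i\in\operatorname{supp}z} y_i/z_i$.

By Carathéodory's theorem, $z$ is a sum of at most $\sigma$ non-negative real solutions, each with at most $m+1$ non-zero entries. Call an index of $\operatorname{supp}z$ *good* if it occurs in at most $2m+2$ summands. At least $\sigma/2$ indices are good. For each good $u$, some summand has $u$-th entry at least $1/(2m+2)$. Scaling it gives a real solution $\zeta^u$ with
$$\zeta^u_u=1,\qquad 0\le\zeta^u\le(2m+2)z,\qquad|\operatorname{supp}\zeta^u|\le m+1 .$$

Among the good columns, choose a basis $a_{u_1},\dots,a_{u_d}$ of their span that has maximal $d$-dimensional volume. Let
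$$T=\bigcup_{i=1}^d\operatorname{supp}\zeta^{u_i},\qquad |T|\le m(m+1).$$
By Cramer's rule, every good column can be written as $a_u=\sum_i\alpha_ia_{u_i}$ with $|\alpha_i|\le1$. The vector
$$y=\sum_{i=1}^d\big(\zeta^{u_i}-\alpha_ie^{u_i}\big)$$
is non-negative and supported on $T$. It satisfies $Ay=-a_u$ and
$$\omega(y)\le m\big(2(m+1)^2+1\big)\le\mu:=3(m+1)^3 .$$

Now take a basic optimal solution of
$$\min\{\omega(y): Ay=-a_u,\ y\ge0,\ \operatorname{supp}y\subseteq T\}.$$
Its support $B\subseteq T$ is non-empty and independent. We have $u\in U(B)$ and $0<\theta_{ub}\le\mu z_b$ for $b\in B$.

Label $u$ by the set $B$, the vector $(\lceil\theta_{ub}/z_b\rceil)_{b\in B}$, and the class of $a_u$ modulo $\Lambda(B)$. The number of labels is at most
$$|T|^m\mu^m\kappa(A)\le\big(3(m+1)^5\big)^m\kappa(A)\le s(A)/2 .$$
Hence two good indices $u\ne v$ have the same label. The vector $\delta=\rho^{B,u}-\rho^{B,v}$ is integral because $a_u-a_v\in\Lambda(B)$. Moreover, $\delta_u=1$, $\delta_v=-1$, and $|\delta_b|<z_b$ for $b\in B$. Thus $-z\le\delta\le z$.

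(b) Interchange $u$ and $v$ if necessary so that the first non-zero entry of $\delta$ is positive. Then $z-\delta$ is a non-zero solution that is lexicographically smaller than $z$. Write it as a sum $h^1+\dots+h^p$ of irreducible solutions. These too are lexicographically smaller than $z$.

Since $z$ is irreducible, no $h^i$ satisfies $h^i\le z$. Each $h^i$ therefore exceeds $z$ in a coordinate where $\delta$ is negative. There are at most $m+1$ such coordinates. Two summands cannot exceed $z$ in the same coordinate, because $z-\delta\le2z$. Hence $p\le m+1$. □

### 5.3. The Complete Procedure

Table 1 combines the two lemmas. The algorithm needs to know neither $N$ nor $r(A)$.

**Table 1.** Listing the irreducible solutions

> 1: **input** a reduced matrix $A$ with $m$ rows.
> 2: **output** $\mathscr H(M(A))$.
> 3: Compute $s(A)$ and $\mathscr D(A)$.
> 4: Let $H$ be the set of irreducible solutions with at most $s(A)$ non-zero entries (Lemma 5.1).
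> 5: Form all vectors $\delta+h^1+\dots+h^p$ with $\delta\in\mathscr D(A)$, $h^i\in H$, and $1\le p\le m+1$.
> 6: Keep those vectors $y$ for which $y\ge0$, $y\ne0$, and no $h\in H$ satisfies $h\le y$.
> 7: **if** no vector is kept **then return** $H$.
> 8: Add the lexicographically smallest kept vector to $H$ and go to step 5.

**Theorem 5.3.** *For fixed $m$ and reduced $A$, the algorithm of Table 1 computes $\mathscr H(M(A))$ in time*
$$2^{O(r(A)\,\ell^{m+5})}L^{O(1)}.$$

*Proof.* We show inductively that $H$ contains only irreducible solutions. If it contains all of them, step 6 keeps nothing and the algorithm stops.

Otherwise, let $z$ be the lexicographically smallest missing irreducible solution. It has more than $s(A)$ non-zero entries. By Lemma 5.2 it is formed in step 5, and by irreducibility it survives step 6. Every kept vector is a non-zero solution, so it dominates some irreducible solution. That solution must be missing from $H$. Hence every kept vector is lexicographically at least $z$, and step 8 adds precisely $z$.

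Theorem 4.2 gives $s(A)=O(r(A)\ell^{m+4})$. By (2.2) and Lemma 5.1, step 4 runs within the stated bound. The other steps take time $(n(N+2))^{O(m)}L^{O(1)}$. □

**Corollary 5.4.** *Let $m$ be fixed.*

(a) *If $C\in\mathbf Z^{m\times n}$ and the cone $\{z\ge0:Cz\le0\}$ is full-dimensional, its Hilbert basis can be computed in time $2^{O(\ell^{m+5})}L^{O(1)}$.*

(b) *The Hilbert basis of one homogeneous equation in which some two coefficients are coprime can be computed in time $2^{O(\ell^{6})}L^{O(1)}$.*

(c) *The Hilbert basis of any $m$ homogeneous equations with coefficients of absolute value at most $\Delta\ge1$ can be computed in time $2^{O(\ell^{m+5}\log 2\Delta)}L^{O(1)}$.*

*Proof.* For (a), delete the zero rows and zero columns of $C$. An interior point of the cone satisfies $z>0$ and $Cz<0$, so $A=(C,I)$ is reduced. The slack columns generate its column lattice. Thus $r(A)\le2m$ by Proposition 2.3.

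In (b), we may assume that the coefficients have both signs, since otherwise the problem is trivial. The same proposition then gives $r(A)\le3$. In (c), it gives $r(A)=O(\log2\Delta)$ after reduction. □

The bound in (a), with $N$ replaced by the length of a given list, also applies to deciding whether that list is the Hilbert basis. One runs the algorithm for the corresponding time and compares the output with the list, rejecting if the algorithm has not finished.

## 6. Knapsack Relaxations With a Right-Hand Side

We now consider the single-row relaxations of [HKW03, Section 6.2], with no restriction on the coefficients:
$$S=\{z\in\mathbf Z^n_+: c^\top z\le\beta\},\qquad c\in\mathbf Z^n,\quad\beta\in\mathbf Z_+. \tag{6.1}$$
This set need not be closed under addition, so Lemma 5.2 does not apply. We show instead that every irreducible solution has small support.

Call a non-zero $y\in\mathbf Z_+^n$ *balanced* if $0\le c^\top y\le\beta$. Subtracting a balanced $y\le z$ from a solution $z$ leaves a solution. Hence
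$$z\text{ irreducible},\quad y\text{ balanced},\quad y\le z\quad\Longrightarrow\quad y=z. \tag{6.2}$$

Put $P=\{i:c_i>\beta\}$ and $Q=\{i:c_i<0\}$, and call these sets the two *sides*. By (6.2), an index outside $P\cup Q$ occurs in no irreducible solution other than its unit vector.

Fix a positive integer $K$. For $i$ and $v$ on opposite sides, say that $i$ is *neutral for $v$* if $le^i+te^v$ is balanced for some integers $1\le l\le K$ and $t\ge0$.

**Lemma 6.1.** *Suppose that fewer than $2^K$ irreducible solutions have at most $K+2$ non-zero entries. Then, for every $v\in P\cup Q$, at most $2K^3$ indices on the opposite side are not neutral for $v$.*

*Proof.* Use the notation of section 3, with $J$ the opposite side, $k=1$, $\theta_i=c_i/|c_v|$, and $\eta=\beta/|c_v|$. Let $x\in E$ and $t\in\mathbf Z_+$.

- If $v\in Q$, then $\varphi(x)>0$, and $x+te^v\in S$ exactly when $t\ge\varphi(x)$.
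- If $v\in P$, then $\varphi(x)\le0$, and $x+te^v\in S$ exactly when $t\le-\varphi(x)$.

We claim that $x+|\varphi(x)|e^v$ is irreducible whenever $x$ is tight. Suppose that it is a sum of at least two non-zero solutions $x^q+t_qe^v$.

If $v\in P$, all $x^q$ are non-zero, and $\varphi(x)=-\sum_q t_q\ge\sum_q\varphi(x^q)$. This contradicts tightness. If $v\in Q$, then
$$\varphi(x)=\sum_qt_q\ge\sum_{x^q\ne0}\varphi(x^q)+|\{q:x^q=0\}| .$$
This is impossible if only one $x^q$ is non-zero, and contradicts tightness otherwise.

Lemma 3.2 now applies. If $\varphi(le^i)\le l\theta_i$, then $le^i+|\varphi(le^i)|e^v$ is balanced. Thus an index that is neutral in the sense of Definition 3.1 is neutral for $v$. □

**Theorem 6.2.** *Under the hypothesis of Lemma 6.1, every irreducible solution to (6.1) has at most $35K^4$ non-zero entries.*

*Proof.* Let $z$ be irreducible and not a unit vector. Its support is the union of non-empty sets $P'\subseteq P$ and $Q'\subseteq Q$. We bound the smaller set in part (a) and the larger in part (b).

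(a) Suppose that both sets have at least $16K^3$ elements. Choose exactly that many from each. By Lemma 6.1, in at least three quarters of the resulting pairs $(i,j)\in P'\times Q'$ each index is neutral for the other.

Every such pair has a balanced vector $le^i+te^j$ with $1\le l,t\le K$. Indeed, both coefficients of a balanced vector on $\{i,j\}$ are positive. There is one with $l\le K$, and there is one, $l'e^i+t'e^j$, with $t'\le K$. If neither has both coefficients at most $K$, then $l'>l$ and $t'<t$. Their values under $c$ would then differ by more than $\beta$.

Sort both chosen sets by increasing coefficient and divide each into $R=16K^2$ consecutive groups of size $K$. This divides the pairs into $R^2$ rectangles. For $1\le l,t\le K$, the function
$$F_{l,t}(i,j)=lc_i+tc_j$$
is non-decreasing in both arguments. Each of the conditions $F_{l,t}\ge0$ and $F_{l,t}\le\beta$ is therefore non-constant on at most one rectangle in each of the $2R-1$ increasing diagonals. Altogether, fewer than $4K^2R=R^2/4$ rectangles are split by one of these conditions.

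Some unsplit rectangle thus contains a mutually neutral pair. For suitable $l,t\le K$, we have $0\le F_{l,t}\le\beta$ throughout that rectangle. Choose $l$ of its indices from $P'$ and $t$ from $Q'$, and let $y$ be the sum of their unit vectors. Then $c^\top y$ is an average of values of $F_{l,t}$ on the rectangle. So $y$ is balanced, $y\le z$, and $y\ne z$, contradicting (6.2).

(b) Write $\{V,X\}=\{P',Q'\}$ with $|V|<16K^3$. Choose $v\in V$ maximizing $w=z_v|c_v|$. For every $i\in X$,
$$\sum_{j\in X}z_j|c_j|-|c_i|<\sum_{j\in V}z_j|c_j|\le|V|\,w. \tag{6.3}$$
If $X=P'$, the first inequality follows from $c^\top z\le\beta<c_i$. If $X=Q'$, it follows from $z-e^i\notin S$, which holds because $e^i\in S$.

Call $i\in X$ *light* if $|c_i|\le w/K$. By (6.3), at most $K|V|$ indices of $X$ are not light. At most $2K^3$ are not neutral for $v$.

Suppose that more than $K^3$ indices are both light and neutral for $v$. For each, choose a balanced vector $l_ie^i+t_ie^v$ with $l_i\le K$. More than $K$ of these indices have the same $l_i=l$ and the same residue of $t_i$ modulo $l$. Let $I$ consist of $l$ of them. The integer vector
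$$y=\sum_{i\in I}e^i+\Big(\frac1l\sum_{i\in I}t_i\Big)e^v$$
is an average of balanced vectors, and hence is balanced. Also, $\sum_{i\in I}|c_i|\le w$.

If $v\in Q$, then $c^\top y\ge0$ implies $y_v\le z_v$. If $v\in P$ and $y_v>z_v$, lower $y_v$ to $z_v$. This decreases $c^\top y$ and leaves it non-negative. In either case we obtain a balanced $y\le z$ with $y\ne z$, again contradicting (6.2).

It follows that
$$|\operatorname{supp}z|\le(K+1)|V|+3K^3\le35K^4. \qquad\square$$

**Corollary 6.3.** *The irreducible solutions to (6.1) can be computed in time $2^{O(\ell^5)}L^{O(1)}$.*

*Proof.* If $Q=\emptyset$, they are the unit vectors $e^i$ with $c_i\le\beta$. Otherwise fix $j\in Q$. Every $i\notin P$ gives an irreducible solution $e^i$. Every $i\in P$ gives an irreducible solution $e^i+te^j$, with $t$ least possible. Thus $n\le N$.

For $K=1,2,\dots$, use Lemma 5.1 to compute the irreducible solutions with at most $35K^4$ non-zero entries. Stop when fewer than $2^K$ are found. By Theorem 6.2 the list is then complete. The last value of $K$ is at most $\ell+1$, which gives the time bound. □

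Corollary 6.3 is unlikely to extend to two rows, for an elementary reason.

**Proposition 6.4.** *If Problem 2.1 with $m=2$ and arbitrary $f\ge0$ can be solved in time quasi-polynomial in $L+N$, then every problem in NP can be solved in quasi-polynomial time.*

*Proof.* Given positive integers $a_1,\dots,a_n,b$, it is NP-complete to decide whether $a^\top x=b$ has a non-negative integer solution [Lue75]. Consider
$$a^\top x-bt\le0,\qquad -a^\top x+(b+1)t\le1,\qquad(x,t)\in\mathbf Z_+^{n+1}.$$
Adding the inequalities gives $t\le1$. For $t=0$ they force $x=0$, and for $t=1$ they say that $a^\top x=b$. Hence $N=0$ exactly when the equation is infeasible. Running the listing algorithm for the time allowed when $N=0$ decides the question. □
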